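# Collapse of the focal sets in model-free generalized fiducial inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free generalized fiducial (GF) inference turns any nonconformity measure into $n+1$ disjoint focal sets, one for each conformal rank of the next observation, and gives each of them mass $1/(n+1)$. This article asks how many of these sets must be nonempty, and how many are needed to carry the true distribution. At least two always have positive probability. However, a tie-free nonconformity measure is constructed for which, with probability tending to one, at most three are nonempty and a single one has true probability tending to one. The conformal p-value of the next observation, although exactly uniform on its grid, can then be announced in advance. One sequence of such measures serves every distribution with a density of bounded variation. The earlier clock construction of Bian and Barber locates the rank only to within about $\sqrt n$ positions; its continuous version is shown to be exactly optimal in mean square. Consequences are derived for training-conditional coverage, conformal contours, and the GF credal set.

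## 1. Introduction

Conformal prediction (CP) rests on the fact that, for exchangeable data and untied scores, the rank of the next observation is uniform on $\{1,\dots,n+1\}$, whatever the nonconformity measure (Vovk et al., 2005). Williams (2023) treats this rank as a fiducial auxiliary variable. The candidates that would receive rank $v$ form a *focal set* $A_n(v)$ of mass $1/(n+1)$. These masses produce belief and plausibility functions, a credal set, and a maximum entropy predictive distribution. When each datum is its own score, the focal sets are the gaps between order statistics, as in nonparametric predictive inference (Hill, 1968; Augustin and Coolen, 2004). For that score, Williams proves that the true probability $P\{A_n(v)\}$ is $1/(n+1)+o_p(n^{-\tau})$ for every $\tau<1$.

The framework is offered for arbitrary nonconformity measures. Uniformity of the rank, however, says only that $P\{A_n(v)\}$ equals $1/(n+1)$ on average over data sets. For the data set at hand a focal set may be empty, and then the credal set is empty too. One instance is familiar: a conformal p-value function that fails to reach one has $A_n(1)=\emptyset$, which is usually repaired by normalization (see Chau et al., 2026). How far this can go does not seem to have been asked.

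In this paper it is shown that *one* focal set can carry almost all of the true distribution while all but *three* are empty (Theorem 3). The first number is plainly optimal. The second is within one of optimal, since two focal sets always have positive probability (Theorem 1). The results relate to three lines of earlier work.

First, Bian and Barber (2023, Theorem 2) construct a full CP method whose training-conditional coverage is at most $n^{-2}$ with probability at least $\alpha-6\sqrt{\log n/n}$; see also Angelopoulos et al. (2024, Theorem 4.3). Their score is read from a "clock", namely a modular sum of the other observations. It lets the data predict the next rank with an error of about $\sqrt n$. Here the rank is predicted exactly, and the worst case of training-conditional coverage is reached at every level down to $\alpha=1/(n+1)$.

Second, for a fixed $v$ the data sets with $A_n(v)\ne\emptyset$ form a *Turán system*: every $(n+1)$-set contains one of them. Pikhurko (2025) constructed such systems with density $O(1/n)$, and Gao et al. (2026) obtained $4/(n+2)$. Related packing problems are treated by Sidorenko (2024) and Pikhurko et al. (2026). These results concern a single family of $n$-sets, and at the resolution of one rank they lose a constant factor. The present problem requires all $n+1$ ranks to be fitted together with vanishing loss.

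Third, several tools are borrowed. Random linear algebra is used for hypergraphs of large uniformity by Ellis et al. (2024) and Pikhurko et al. (2026), and the law of a random $p$-adic determinant is known (Evans, 2002). Section 3.2 adapts the nibble of Rödl (1985) and Pippenger and Spencer (1989). Section 3.3 combines modular sums, as in Frankl and Rödl (1985), with cuckoo hashing (Pagh and Rodler, 2004). The properties needed are proved below.

Section 2 gives the bounds that hold for every nonconformity measure. Section 3 contains the construction, Section 4 its consequences, and Section 5 the remaining questions. One algebraic lemma is proved in the Appendix.

## 2. What exchangeability guarantees about the focal sets

Write $[N]:=\{1,\dots,N\}$, and write $S+y$ and $X-x$ for adding and deleting a point. A nonconformity measure is a Borel function $\Psi$ of a bag of $n$ reals and one further real. Given $y_1,\dots,y_n$ and a candidate $y_{n+1}=y$, let $t_i$ be its value at the bag $\{y_j:j\ne i\}$ and the point $y_i$. As in Williams (2023),
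$$
\operatorname{rank}(y):=1+\sum_{i=1}^{n}1\{t_i<t_{n+1}\},\qquad A_n(v):=\{y:\operatorname{rank}(y)=v\}.
$$
The *contour*, or conformal p-value function, is $f_n(y):=\{n+2-\operatorname{rank}(y)\}/(n+1)$, and the CP set is $\Gamma_n^\alpha:=\{y:f_n(y)>\alpha\}$. The plausibility $\overline\mu(B)$ is the proportion of the $n+1$ focal sets that meet $B$. The credal set $\mathscr C(\mu)$ consists of the probability measures dominated by $\overline\mu$.

**Assumption 1.** *The variables $Y_1,\dots,Y_{n+1}$ are iid from a continuous distribution $P$ on $\mathbb R$, with distribution function $F$, and their scores are almost surely distinct.*

Call $\Psi$ *tie-free* if $n+1$ distinct values always receive distinct scores. Let $S:=\{Y_1,\dots,Y_n\}$ and $R:=\operatorname{rank}(Y_{n+1})$. Then $R$ is uniform on $[n+1]$, and $P\{A_n(v)\}=\Pr(R=v\mid S)$.

**Theorem 1.** *Under Assumption 1, the following hold for every $n\ge1$.*

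*(a) Almost surely, at least two focal sets have positive $P$-probability.*

*(b) $E\{\operatorname{Var}(R\mid S)\}\ge n/6$, with equality for the clock score $t_i=\sum_{j\ne i}F(Y_j)\bmod 1$.*

**Proof.** Let $R_i$ be the rank of $Y_i$ and $S_i$ the set of the other $n$ observations. Each $(R_i,S_i)$ has the law of $(R,S)$. Moreover, $S_1$ and $S_2$ are conditionally iid given $Y_3,\dots,Y_{n+1}$. The same observation underlies the bound of de Caen (1983) for Turán systems.

For (a), let $\mathcal S$ be the collection of data sets with $P\{A_n(v)\}=1$. On the event $\{S_1,S_2\in\mathcal S\}$ we have $R_1=v=R_2$ almost surely, so this event is null. By Jensen's inequality its probability is at least $\Pr(S\in\mathcal S)^2$.

For (b), put $G_i:=E(R_i\mid S_i)-(n+2)/2$ and $\sigma^2:=EG_i^2$. Since $R_i-(n+2)/2=\frac12\sum_j\operatorname{sign}(R_i-R_j)$,
$$
\sigma^2=\frac1{2(n+1)}E\sum_{i<j}(G_i-G_j)\operatorname{sign}(R_i-R_j)\le\frac n4E|G_1-G_2|.
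$$
Let $H$ be the distribution function of $G_1$, and $H_*$ its conditional version given $Y_3,\dots,Y_{n+1}$. By the Jensen and Cauchy–Schwarz inequalities,
$$
E|G_1-G_2|=2\int E\{H_*(1-H_*)\}\le2\int H(1-H)=2\int_0^1(2u-1)H^{-1}(u)\,du\le\frac{2\sigma}{\sqrt3}.
$$
Thus $\sigma^2\le n^2/12$. The bound follows because $\operatorname{Var}(R)=(n^2+2n)/12$.

For the clock score, $t_{n+1}$ is a uniform variable determined by $S$, while each other $t_i$ is uniform given $S$. Hence $E(R\mid S)=1+nt_{n+1}$ and $\sigma^2=n^2/12$. ∎

**Remark 2.** Every tie-free $\Psi$ has some data set with no empty focal set. By Ramsey's theorem there are $2n+1$ reals on whose $(n+1)$-subsets the ranks are one fixed permutation of the natural order. Take the second, fourth, and so on as data. A collapse of the focal sets therefore cannot hold for all data sets.

## 3. Constructing a nonconformity measure with three focal sets

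Theorem 1(b) suggests that the true distribution must be spread over about $\sqrt n$ focal sets. The main result shows that the variance can instead come entirely from rare events.

**Theorem 3.** *There is a sequence $\eta_n\to0$ with the following property. For every continuous $P$ and every $n$, there are a tie-free nonconformity measure $\Psi_n$ and a Borel function $\hat v(S)$ such that, with probability at least $1-\eta_n$,*
$$
P\{A_n(\hat v)\}\ge1-\eta_n\qquad\text{and}\qquad\#\{v:A_n(v)\ne\emptyset\}\le3 .
$$
*Furthermore, one sequence $(\Psi_n,\hat v)$ has this property for all $P$ with a density of bounded variation, with $\eta_n$ then depending on the variation.*

On this event $\overline\mu(\mathbb R)\le3/(n+1)$, so the credal set is empty for $n\ge3$. The proof rests on a guessing game. Each of $N$ anonymous players sees the points of all the others and, using a common rule, announces a number in $[N]$. They want their announcements to be distinct.

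**Theorem 4.** *There are symmetric Borel functions $g_N:[0,1]^{N-1}\to[N]$ such that, for iid uniform $U_1,\dots,U_N$, the number $D_N$ of distinct values among $g_N(U_j:j\ne i)$, $i\in[N]$, satisfies $ED_N/N\to1$.*

Independent random announcements would give the limit $1-1/e$. Players who spoke in turn could avoid the numbers already taken, but a player cannot compute an announcement that depends on its own unseen point. The remedy is to sort the points into boundedly many cells, and to have earlier players ignore the positions within the cells of later players. A later player is then uncertain only about its own cell, and it avoids the numbers taken in every one of these scenarios. Section 3.1 tells each player its turn and which cells to ignore.

### 3.1 Teams and levels

Fix $\delta\in(0,1/2)$. Choose $K:=\lceil\delta^{-2}\rceil$, a prime $p\ge1/\delta$, and an integer $T$ with $(1-p^{-K}/8)^T\le\delta$. Put
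$$
M:=K^2T,\qquad m:=\lceil(1+\delta)N/M\rceil,\qquad q:=\lceil K^2m/(1-\delta)\rceil .
$$
In Sections 3.1 and 3.2, limits are taken as $N\to\infty$ with $\delta,K,p,T$ fixed.

Points lie in the ground set $[M]\times[N^3]$, whose $i$-th *cell* is $\{i\}\times[N^3]$. A subset $Z$ has part $Z_i$ in cell $i$ and *count vector* $(|Z_i|)_{i\le M}$. The letter $b$ denotes a count vector with sum $N$, the letter $c$ one with sum $N-1$, and $e_i$ a unit vector.

Let $\mathbb Z_p$ be the ring of $p$-adic integers. The valuation of an element is the exponent of the largest power of $p$ dividing it. An *array* is a family of independent Haar-distributed vectors $w_{i,a}\in\mathbb Z_p^{N-1}$, for $i\in[M]$ and $a\in[N]$. Let $W_c$ be the square matrix with columns $w_{i,a}$, $a\le c_i$, and define the $(N-1)\times N$ matrix $W_b$ likewise. Let $\nu(c)$ be the valuation of $\det W_c$. Call $b$ *regular* if $W_b$ has rank $N-1$ modulo $p$.

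**Lemma 5.** *Let $k\ge1$ be an integer.*

*(a) Suppose that $\nu(c)=k$ and some $c+e_j$ is regular. Then the kernel of $W_c$ modulo $p^k$ has a generator, unique up to a unit. For $c_i\ge1$, let $\nu_i(c)\in\{0,\dots,k\}$ be the valuation of its coordinate $(i,c_i)$, with zero having valuation $k$. For every regular $c+e_j$ and every $i\ne j$ with $c_i\ge1$,*
$$
\min\{\nu(c+e_j-e_i),k\}=\nu_i(c).\tag{1}
$$

*(b) Each $b$ is regular with probability at least $1-1/p$. Given this, the valuations of the $N$ maximal minors of $W_b$ are within total variation distance $p^{-N}$ of iid geometric variables.*

*(c) If $c=b-e_j$ and $b_j\ge2$, then $\Pr\{\nu(c)=k\}\le p^{-k}$ and*
$$
\Pr\{\nu(c)=k,\ b\text{ is regular},\ \nu_j(c)=0\}\ge(1-1/p)^3p^{-k}.
$$

**Proof.** See the Appendix. ∎

The point of (1) is that its right side does not involve $j$, the cell of the unseen point.

Take $T$ independent arrays, one for each *team*. Independently for each $c$, draw a *level* $k$ uniformly from $[K]$. Assign $c$ to a uniformly chosen team among those whose array gives $\nu(c)=k$. If there is no such team, $c$ is unassigned.

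Call $b$ *balanced* if $2\le b_i\le m$ for all $i$. Cell $j$ is *eligible* at a balanced $b$ if $c=b-e_j$ is assigned and, for the array of its team, $b$ is regular and $\nu_j(c)=0$. The cell inherits the team and level of $c$. For each team and level, the first $K$ eligible cells are *active* at $b$ (all of them, if there are fewer).

**Lemma 6.** *For each balanced $b$, the expected number of inactive cells is at most $\{6\delta+o(1)\}M$, uniformly in $b$.*

**Proof.** By Lemma 5(c), each array gives $\nu(c)=k$ with probability at least $p^{-K}/8$. So $c=b-e_j$ is unassigned with probability at most $\delta$. Given the level $k$ and the team of $c$, that team's array has its original law conditioned on $\nu(c)=k$. By Lemma 5(c) again, $j$ is then eligible with probability at least $(1-1/p)^3\ge1-3\delta$. The expected number of ineligible cells is thus at most $4\delta M$.

It remains to count the cells lost to the cap $K$. Condition on the set $\mathcal T$ of teams for which $b$ is regular, and on the arrays of the other teams. Only teams in $\mathcal T$ have eligible cells. By Lemma 5(b), at a cost of $Tp^{-N}$ in total variation, the values $\nu(b-e_j)$ may be taken iid over $j\in[M]$ and the teams in $\mathcal T$.

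The vectors $b-e_j$ are then assigned independently. By symmetry, each has probability at most $1/(K|\mathcal T|)$ of receiving a given level and a given team in $\mathcal T$. The number $Z$ that do so has mean and variance at most $KT/|\mathcal T|$, whence
$$
E(Z-K)_+\le KT/|\mathcal T|-K+\sqrt{KT/|\mathcal T|}.
$$
The sum over the $K|\mathcal T|$ pairs is at most $K^2(T-|\mathcal T|)+M/\sqrt K$. Its expectation is at most $M/p+M/\sqrt K\le2\delta M$. ∎

### 3.2 Coloring level by level

Fix the arrays and assignments. Each team receives its own palette of $q$ colors, so the teams can be treated separately. Fix one team, identify its palette with $[q]$, and let $\nu$ and regularity refer to its array.

For $c$ assigned to this team, let $J(c)$ be the set of $j$ such that $c+e_j$ is balanced and $j$ is active at $c+e_j$. Every $j\in J(c)$ has $c+e_j$ regular and $\nu_j(c)=0$. The following terms are used.

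- A *configuration* is an $N$-set $X$ whose count vector $b$ is balanced and regular. Its *core* consists of $b$ and the parts $X_i$ with $\nu(b-e_i)=0$.
- A *view* is an $(N-1)$-set $S$ whose count vector $c$ is assigned to the team and has $J(c)\ne\emptyset$. Its level is that of $c$. Its *core* consists of $c$ and the parts $S_i$ with $\nu_i(c)=0$.
- The *completions* of a view are the configurations $S^j$, $j\in J(c)$, where $S^j$ adds to $S$ one arbitrarily chosen new point of cell $j$.

Let $\mathcal E_k(X)$ be the set of views $X-x$ of level $k$ for which the cell of $x$ is active at $b$.

> **Algorithm 1.** Attach an independent, uniformly random ordering of $[q]$ to each possible core of a view. Set $\Phi_0(X):=[q]$ for every configuration. For $k=1,\dots,K$:
>
> 1. For each view $S$ of level $k$, set $\Phi(S):=\bigcap_{j\in J(c)}\Phi_{k-1}(S^j)$.
> 2. Let $g(S)$ be the first element of $\Phi(S)$ in the ordering attached to the core of $S$. If $\Phi(S)=\emptyset$, let $g(S):=1$.
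> 3. For each configuration $X$, set $\Phi_k(X):=\Phi_{k-1}(X)\setminus\{g(S):S\in\mathcal E_k(X)\}$.

**Lemma 7.** *For every choice of orderings, the following hold.*

*(a) $\Phi_k(X)$ depends on $X$ only through $b$ and the parts $X_i$ with $\nu(b-e_i)\le k$. Hence $\Phi(S)$ does not depend on the points chosen for the completions, and $X$ may be taken as one of the completions of any $S\in\mathcal E_k(X)$.*

*(b) For distinct $S,S'\in\mathcal E_k(X)$, the configuration $X$, the other completions of $S$, and the other completions of $S'$ all have distinct cores.*

*(c) The views in $\mathcal E_k(X)$ have distinct cores. If $X$ and $X'$ have distinct cores, then at most one pair in $\mathcal E_k(X)\times\mathcal E_k(X')$ has a common core.*

**Proof.** For (a), use induction on $k$. Let $S$ have level $k$. The set $\Phi_{k-1}(S^j)$ involves only the cells $i$ with $\nu(c+e_j-e_i)<k$. Cell $j$ is not among them, since $\nu(c)=k$. By (1), the others have $\nu_i(c)<k$. So $g(S)$ depends only on $c$ and the parts with $\nu_i(c)<k$. If $S=X-x\in\mathcal E_k(X)$ with $x\in X_j$, then these parts lie in cell $j$, where $\nu(b-e_j)=k$, and by (1) in cells with $\nu(b-e_i)<k$. This completes the induction.

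For (b), a completion of $X-x$ other than $X$ has count vector $b-e_j+e_i$, where $x\in X_j$ and $i\ne j$. This vector differs from $b$ and determines $(i,j)$. Two such completions with the same count vector therefore come from distinct $x,x'\in X_j$. Since $\nu_j(b-e_j)=0$, equation (1) puts cell $j$ in both cores. Its contents are $X_j-x$ and $X_j-x'$, which differ.

For (c), the core of $X-x$ records the cell $j$ of $x$ through its count vector, and it includes $X_j-x$. This gives the first claim. Now suppose that $X-x$ and $X'-x'$ have the same core, with $x\in X_j$ and $x'\in X'_{j'}$. By (1), that core and $j$ determine the core of $X$. So $j\ne j'$, and $b-b'=e_j-e_{j'}$ determines both indices. Then $X_j-x=X'_j$ determines $x$, and $x'$ is determined in the same way. ∎

For a configuration $X$, put $\lambda_k(X):=|\mathcal E_k(X)|/q\le Km/q\le(1-\delta)/K$. Define deterministic numbers
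$$
\phi_0(X):=1,\qquad\phi_k(X):=\phi_{k-1}(X)\exp\{-\lambda_k(X)/\phi_{k-1}(X)\}.
$$
Since $\phi_k\ge\phi_{k-1}-\lambda_k$, all of them are at least $\delta$. It follows that $\phi_{k-1}-\phi_k\ge\lambda_k-\lambda_k^2/(2\delta)\ge(1-\delta)\lambda_k$, and so
$$
1-\phi_K(X)\ge(1-\delta)\sum_{k=1}^K\lambda_k(X).\tag{2}
$$
The next lemma says that configurations with distinct cores have nearly independent sets of free colors.

**Lemma 8.** *For each $k\le K$ and each fixed $s\ge1$,*
$$
E\bigg|\frac1q\Big|\bigcap_{X\in\mathcal U}\Phi_k(X)\Big|-\prod_{X\in\mathcal U}\phi_k(X)\bigg|\to0,
$$
*uniformly over the arrays, the assignments, and the families $\mathcal U$ of at most $s$ configurations with distinct cores. The expectation is over the orderings.*

**Proof.** The case $k=0$ is trivial. Assume the claim for $k-1$ and every $s$. Let $\mathcal F$ be generated by the orderings for levels below $k$, and let $\gamma$ be an independent uniform color.

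For $S\in\mathcal E_k(X)$, let $\phi(S)\ge\delta^M$ be the product of $\phi_{k-1}$ over the completions of $S$. These have distinct count vectors, so the induction hypothesis gives
$$
E\big|\,|\Phi(S)|/q-\phi(S)\big|=o(1).\tag{3}
$$
For distinct $S,S'\in\mathcal E_k(X)$, Lemma 7(b) and the hypothesis for $2M$ configurations give
$$
\Pr\{\gamma\in\Phi(S)\cap\Phi(S')\}=\phi(S)\phi(S')/\phi_{k-1}(X)+o(1).
$$
Consequently, the variable
$$
H_X:=\sum_{S\in\mathcal E_k(X)}\frac{1\{\gamma\in\Phi(S)\}}{q\,\phi(S)}
$$
has $EH_X=\lambda_k(X)+o(1)$ and $EH_X^2=\lambda_k(X)^2/\phi_{k-1}(X)+o(1)$, the diagonal terms contributing $O(1/q)$. It vanishes unless $\gamma\in\Phi_{k-1}(X)$, an event of probability $\phi_{k-1}(X)+o(1)$. Expanding the square yields
$$
E\Big[H_X-\frac{\lambda_k(X)}{\phi_{k-1}(X)}1\{\gamma\in\Phi_{k-1}(X)\}\Big]^2=o(1).\tag{4}
$$

Now list the members of $\mathcal E_k(X)$ for all $X\in\mathcal U$. There are at most $sq$ entries. By Lemma 7(c), discarding at most $s^2$ entries makes their cores distinct. Discard also those with $|\Phi(S)|<q\phi(S)/2$. By (3), the expected number discarded is $o(q)$. The remaining list $\mathcal E$ is $\mathcal F$-measurable. Given $\mathcal F$, the colors $g(S)$, $S\in\mathcal E$, are independent and uniform on their sets $\Phi(S)$.

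Put $I:=\bigcap_{X\in\mathcal U}\Phi_{k-1}(X)$ and $Z:=|I\setminus g(\mathcal E)|/q$. Then $Z$ is within $o(1)$, in $L^1$, of the density to be estimated. Changing one color changes $Z$ by at most $1/q$, so the Efron–Stein inequality gives $\operatorname{Var}(Z\mid\mathcal F)\le s/q$. Moreover,
$$
E(Z\mid\mathcal F)=E\Big[1\{\gamma\in I\}\prod_{S\in\mathcal E}(1-\pi_S)\,\Big|\,\mathcal F\Big],\qquad\pi_S:=\frac{1\{\gamma\in\Phi(S)\}}{|\Phi(S)|}\le\frac2{q\delta^M}.
$$
The product equals $\exp(-\sum_{\mathcal E}\pi_S)+O(1/q)$. Averaging over $\gamma$ and using (3),
$$
E\Big|\sum_{S\in\mathcal E}\pi_S-\sum_{X\in\mathcal U}H_X\Big|\le\frac1q\sum_{X\in\mathcal U}\sum_{S\in\mathcal E_k(X)}E\Big|1-\frac{|\Phi(S)|}{q\phi(S)}\Big|+o(1)=o(1).
$$
Together with (4), this shows that
$$
E(Z\mid\mathcal F)=\frac{|I|}q\exp\Big\{-\sum_{X\in\mathcal U}\frac{\lambda_k(X)}{\phi_{k-1}(X)}\Big\}+o(1)\quad\text{in }L^1.
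$$
Applying the induction hypothesis to $|I|/q$ finishes the proof. ∎

**Proof of Theorem 4.** Run Algorithm 1 for every team, and give a fixed color to every $(N-1)$-set that is not a view for any team. Let $X$ be any $N$-set with a balanced count vector $b$.

For each team for which $b$ is regular, the sets $X-x$ use at least $q-|\Phi_K(X)|$ colors of its palette. Every active cell belongs to such a team. By Lemma 8 and (2), the expected number of distinct colors is at least $1-\delta$ times the expected number of points in active cells, less $o(N)$. By Lemma 6, and since $Mm\le2N$ for large $N$, this is at least $\{1-13\delta-o(1)\}N$.

There are $Tq\le(1+4\delta)N+O(1)$ colors in all. Number them consecutively and replace those above $N$ by $1$. This loses at most $4\delta N+O(1)$ distinct values.

Finally, map each $U_i$ to a uniform element of the ground set, and give the value $1$ to tuples with a repeated element. With probability tending to one, the $N$ elements are distinct and their count vector is balanced. By Fubini's theorem, some realization of the arrays, assignments, and orderings has $ED_N\ge\{1-17\delta-o(1)\}N$. Let $\delta\to0$ sufficiently slowly. ∎

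### 3.3 From guesses to ranks

Theorem 4 controls most candidates $y$, whereas emptiness of a focal set concerns every $y$. The data are therefore divided into blocks, so that a candidate can disturb only one block. Two reserve ranks then resolve the conflicts.

**Proof of Theorem 3.** Put $N:=n+1$, fix $\epsilon\in(0,1/8)$, and set
$$
B:=\lceil\epsilon^{-3}\rceil,\qquad\ell:=\lceil(1+\epsilon)N/B\rceil,\qquad r:=\lfloor\epsilon N\rfloor .
$$
Give each $y$ the mark $u(y):=F(y)$. By a fixed Borel map, split the mark into four components that are independent and uniform when the mark is uniform. These are a *block* $\beta(y)\in\mathbb Z/B\mathbb Z$, a number $\xi(y)\in[0,1]$, and two residues $h_1(y),h_2(y)\in\mathbb Z/r\mathbb Z$.

For a finite set $Z$, let $Z_j$ now denote its part in block $j$. Put $g(Z):=g_{|Z|+1}(\xi(z):z\in Z)\bmod\ell$, with $g_1:=1$. Define
$$
v_0(Z):=\Big(\sum_{z\in Z}\beta(z),\ \sum_jg(Z_j)\Big),\qquad v_a(Z):=\sum_{z\in Z}h_a(z)\quad(a=1,2),
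$$
each sum being taken in its own cyclic group. Call a value of $v_0$ *admissible* if its first coordinate is one of the first $\lfloor(1-4\epsilon)B\rfloor$ residues. For large $N$ we have $(1-4\epsilon)B\ell+2r\le N$. So the admissible values of $v_0$, the values of $v_1$, and the values of $v_2$ can be identified with three disjoint subsets of $[N]$.

Call $x\in Z_j$ *crowded* in $Z$ if $g(Z_j-x)=g(Z_j-x')$ for some other $x'\in Z_j$. For an $N$-set $X$ and $x\in X_j$,
$$
v_0(X-x)=v_0(X)+\big(-j,\ g(X_j-x)-g(X_j)\big),\qquad v_a(X-x)=v_a(X)-h_a(x).\tag{5}
$$
In particular, the uncrowded points have distinct values of $v_0(X-x)$. The *graph* of a set of points is the bipartite multigraph on two copies of $\mathbb Z/r\mathbb Z$ with an edge $(h_1(x),h_2(x))$ for each point $x$.

*The nonconformity measure.* Suppose that the graph of the crowded points of $X$ has at most one cycle. Orient the cycle cyclically, and orient every other edge away from the cycle or from a root of its component. Distinct edges then have distinct heads. Rank the points as follows.

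1. A crowded point $x$ whose head is on side $a$ gets rank $v_a(X-x)$.
2. An uncrowded point $x$ gets rank $v_0(X-x)$, if this is admissible.
3. The remaining points get the remaining ranks.

By (5), this is a bijection from $X$ to $[N]$. If the graph has more cycles, rank $X$ in increasing order. All choices are made by a fixed rule from the natural order of the points, so the ranking is Borel. Let $\Psi_n(X-x,x)$ be the rank of $x$.

A candidate may also repeat a data value. For a bag consisting of an $n$-set $S$ and a second copy of some $y\in S$, score the elements of $S$ bijectively by $[n]$. Give $y$ the score $\min\{v_1(S),v_2(S)\}$, which is at most $n$ and is then also its rank. All other bags get constant scores.

*The focal sets.* Call $S$ *typical* if $v_0(S)$ is admissible and, for every $j$, the graph of $S_j$ together with the crowded points of $S$ is a forest. Let $S$ be typical, and let $y\notin S$ be any real, say in block $j$. The other blocks of $S+y$ are those of $S$. Hence every crowded point of $S+y$ is $y$ itself, lies in $S_j$, or is crowded in $S$.

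The graph of these points is contained in a forest plus one edge, so it has at most one cycle. Therefore $\operatorname{rank}(y)\in\{v_0(S),v_1(S),v_2(S)\}$. The same holds for $y\in S$ by construction, so at most three focal sets are nonempty. Put $\hat v:=v_0(S)$ for typical $S$, and $\hat v:=1$ otherwise. Almost surely, $R=\hat v$ unless $S$ is atypical or $Y_{n+1}$ is crowded in $S+Y_{n+1}$.

*The probabilities.* In an iid sample of size $n$ or $N$, all block sizes lie in $[N/(2B),\ell]$ with probability tending to one. Reduction modulo $\ell$ then identifies no two guesses. A block of size $s$ with $D$ distinct guesses has at most $2(s-D)$ crowded points. By Theorem 4, the expected number of crowded points is $o(N)$. By exchangeability, $Y_{n+1}$ is crowded with probability $o(1)$.

With probability tending to one, each of the $B$ graphs in the definition of typicality therefore has at most $2N/B\le3\epsilon^2r$ edges. The points supplying these edges are determined by $\beta$ and $\xi$, independently of $h_1$ and $h_2$. A cycle of length $2i$ requires a sequence of $2i$ distinct edges satisfying $2i$ independent equalities, each of probability $1/r$. So the probability that some graph has a cycle is at most
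$$
B\sum_{i\ge1}(3\epsilon^2)^{2i}+o(1)\le36\epsilon+o(1).
$$
The first coordinate of $v_0(S)$ is uniform, so $v_0(S)$ is inadmissible with probability at most $5\epsilon$.

For large $n$, both $\Pr(S\text{ is atypical})$ and $\Pr(R\ne\hat v)$ are thus at most $42\epsilon$. The bounding events involve only the marks, so this is uniform in $P$. Let $\epsilon\to0$ sufficiently slowly, and apply Markov's inequality to $1-P\{A_n(\hat v)\}=\Pr(R\ne\hat v\mid S)$. This proves the first assertion.

For the second, use the mark $u(y):=n^2y\bmod1$. If $P$ has a density $f$ of total variation $V$, then the mark has density $n^{-2}\sum_{k\in\mathbb Z}f\{(k+u)/n^2\}$. This Riemann sum is within $V/n^2$ of $1$. The joint law of the $n+1$ marks is therefore within $(n+1)V/n^2$ of uniform in total variation, and the bounds change by at most this amount. ∎

## 4. Consequences of the collapse

### 4.1 Connection to training-conditional coverage

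Under Assumption 1, the set $\Gamma_n^\alpha$ misses $Y_{n+1}$ with probability $\alpha_n:=\lfloor\alpha(n+1)\rfloor/(n+1)$. Markov's inequality gives $\Pr\{P(\Gamma_n^\alpha)\le\eta\}\le\alpha_n/(1-\eta)$. This bound is asymptotically attained, in ratio, at all levels at once.

**Corollary 9.** *There is a sequence $\eta_n'\to0$ such that, for every continuous $P$ and every $n$, some tie-free nonconformity measure satisfies*
$$
\Pr\{P(\Gamma_n^\alpha)\le\eta_n'\}\ge(1-\eta_n')\,\alpha_n\qquad\text{for all }\alpha\in(0,1).
$$

**Proof.** In Theorem 3, $\theta:=\Pr(R\ne\hat v)\le2\eta_n$. The numbers $d_v:=\Pr(\{R=v\}\triangle\{\hat v=v\})$ sum to $2\theta$. Relabel the ranks so that $d_v$ is nonincreasing. The set $\Gamma_n^\alpha$ excludes the set $Q$ of the top $(n+1)\alpha_n$ ranks, and $\sum_{v\in Q}d_v\le2\theta\alpha_n$. Hence
$$
\Pr(\hat v\in Q)\ge(1-2\theta)\alpha_n,\qquad E\big[1\{\hat v\in Q\}P(\Gamma_n^\alpha)\big]\le2\theta\alpha_n.
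$$
By Markov's inequality, $\Pr\{P(\Gamma_n^\alpha)\le\sqrt\theta\}\ge(1-2\theta-2\sqrt\theta)\alpha_n$. ∎

The bound of Bian and Barber (2023) has the smaller tolerance $n^{-2}$, but it is void for $\alpha\le6\sqrt{\log n/n}$. Corollary 9 includes the levels of order $1/n$, where the rank has to be predicted to within a bounded number of positions.

### 4.2 Connection to conformal contours

The CP sets of Theorem 3 are useless in practice, so it might be hoped that good CP sets prevent the collapse. They do not.

**Corollary 10.** *Let $t$ be a fixed Borel score with $t(Y_1)$ continuously distributed, let $f_n^t$ be its contour, and fix an integer $L\ge1$. There are tie-free nonconformity measures whose contours satisfy $\sup_y|f_n(y)-f_n^t(y)|\le1/L+o_p(1)$, and which have at most $3L$ nonempty focal sets with probability tending to one.*

**Proof.** Use the quantiles of $t(Y_1)$ to cut $\mathbb R$ into $L$ strata of equal probability. Order the points first by stratum. Within a stratum, order them by the measure of Theorem 3 for the conditional law and the number of points present.

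Let $n_l$ be the number of data in stratum $l$. A candidate in that stratum has rank between $1+\sum_{i<l}n_i$ and $1+\sum_{i\le l}n_i$ under both scores. The contours thus differ by at most $\max_ln_l/(n+1)=1/L+o_p(1)$. Each stratum contributes at most three ranks, except on an event of probability at most $\sum_lE\eta_{n_l}\to0$. ∎

Let $L\to\infty$ sufficiently slowly. The consonant plausibility $B\mapsto\sup_{y\in B}f_n(y)$ of Cella and Martin (2022) is then asymptotically unchanged, uniformly in $B$. Meanwhile the GF plausibility of the whole sample space tends to zero.

### 4.3 Connection to the credal set

It might also be hoped that requiring nonempty focal sets repairs the problem. However, the empty ones can be filled at will.

**Corollary 11.** *Let $n\ge3$, and let $z_1(S),\dots,z_{n-2}(S)$ be distinct rational numbers, chosen by any Borel rule. The measure $\Psi_n$ of Theorem 3 can be modified on a null set, remaining tie-free, so that with probability tending to one all focal sets are nonempty and $n-2$ of them are the singletons $\{z_i(S)\}$.*

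**Proof.** Suppose that $S$ is typical and consists of irrational numbers, and let $y$ be rational. The set $S+y$ determines both $S$ and $y$, so its ranking can be redefined freely. Give $z_i(S)$ the $i$-th rank outside $\{v_0(S),v_1(S),v_2(S)\}$. Distribute the other rationals among these three ranks, using each of them. The ranks of irrational candidates are unchanged, and the data are almost surely irrational. ∎

On this event the credal set is nonempty, and each of its members is within total variation distance $3/(n+1)$ of the uniform distribution on the $z_i(S)$. Any forecast of this form is therefore, up to that error, a model-free GF distribution with exactly valid CP sets. For example, $z_i=i$ gives belief at least $1-3/(n+1)$ that the next Gaussian observation will be an integer.

## 5. Concluding remarks

Exchangeability calibrates the focal masses on average over data sets, but it says almost nothing about the focal sets of the observed data. Reading the disjoint focal sets as a predictive distribution needs an assumption on the nonconformity measure. Corollaries 10 and 11 show that neither an accurate contour nor nonemptiness of the focal sets is enough by itself. The measures built here are deliberately artificial, and they do not affect the validity of CP sets or the consistency results of Williams (2023) for the identity score.

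Two questions are not settled. The smallest number of nonempty focal sets attainable with probability tending to one is two or three, and the arguments here do not decide which. Also, no rate is proved for $\eta_n$. Theorem 1(b) shows that every guess of the rank is wrong with probability at least $1/(6n)$, and the true order remains open.

## Appendix A.

**Proof of Lemma 5.** For (a), let $b=c+e_j$ be regular. Some maximal minor of $W_b$ is a unit. By Cramer's rule, the kernel of $W_b$, over $\mathbb Z_p$ or modulo $p^k$, is free of rank one and is generated by the vector $\zeta$ of signed maximal minors.

The coordinate $(j,b_j)$ of $\zeta$ is $\pm\det W_c$, which vanishes modulo $p^k$. Deleting this coordinate therefore identifies the kernels of $W_b$ and $W_c$ modulo $p^k$. The rest of $\zeta$ is thus a generator of the latter kernel, and any two generators differ by a unit. For $i\ne j$, its coordinate $(i,c_i)$ is $\pm\det W_{b-e_i}$, which gives (1).

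For (b), exposing the rows modulo $p$ shows that $b$ is regular with probability $\prod_{s=2}^N(1-p^{-s})\ge1-1/p$. Given regularity, the law of $W_b$ is invariant under right multiplication by $GL_N(\mathbb Z_p)$. This compact group acts transitively on the primitive vectors, meaning those with a unit coordinate.

Up to a unit, $\zeta$ is therefore a Haar vector conditioned to be primitive, an event of probability $1-p^{-N}$. Before conditioning, the valuations of the coordinates are iid, taking the value $t\ge0$ with probability $(1-1/p)p^{-t}$.

For (c), the event in the lower bound says that $b$ is regular and that the coordinates $(j,b_j)$ and $(j,b_j-1)$ of $\zeta$ have valuations $k$ and $0$. These valuations imply primitivity, so conditioning on primitivity can only increase their probability. The lower bound follows.

For the upper bound, the first column of an $s\times s$ Haar matrix is $p^{G_s}$ times a primitive vector, where $\Pr(G_s\ge t)=p^{-st}$. An invertible row transformation sends that vector to the first unit vector and leaves the other columns independent and Haar. By induction, $\nu(c)$ has the law of $G_1+\dots+G_{N-1}$ with independent terms. Since $\Pr(G_1=t)\le(1-1/p)p^{-t}$ for every integer $t$,
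$$
\Pr\{\nu(c)=k\}\le\Big(1-\frac1p\Big)p^{-k}\prod_{s=2}^{N-1}Ep^{G_s}=\Big(1-\frac1p\Big)p^{-k}\prod_{s=2}^{N-1}\frac{1-p^{-s}}{1-p^{1-s}}\le p^{-k}.\qquad∎
$$
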